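\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\scheme}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Training on the Future without Mixing:\\
A Conservation Law for Look-Ahead Bias\\
in Time-Series Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

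\begin{document}

\maketitle

\begin{abstract}
Cross-validation on a time series trains on data that come after the test points. The known guarantees for arbitrary learners assume mixing, which the standard long-memory models violate. We show that mixing is unnecessary. Let the process be stationary, and let the mutual information $I_\infty$ between one observation and its past be finite, as it is for every finite alphabet and every non-deterministic Gaussian series. If $B_m$ is the largest look-ahead bias, over all learners, of contiguous $k_m$-fold cross-validation on $2^m$ observations, then
\[
\sum_m \frac{B_m^2}{k_m}\ \le\ 4I_\infty .
\]
The law is sharp: up to a universal constant, any bias profile within this budget can be forced on all evenly weighted schemes with the same training fractions, whatever their embargo. For fixed $k$, we prove that $k$-fold is strongly consistent for the risk of its fitted models, for every algorithm and every ergodic process of finite information. A standard splitting scheme is asymptotically free of look-ahead bias on all processes of finite information if and only if its future training data lie at a diverging distance and their amount is at most proportional to that distance. Finally, no fully covering scheme keeps this guarantee as its training fraction tends to one, even if it is chosen from the data: on some eight-letter process it reports accuracy approaching $100\%$ for fair coin flips.
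\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The problem}

A validation scheme splits a series of length $T$ into training and test sets. \citet{li2026} formalized three demands on such a scheme:
\begin{itemize}
\item \textbf{(P1) Sufficiency.} The smallest training fraction $\alpha$ should be close to one.
\item \textbf{(P2) Coverage.} The tested fraction $\beta$ should be close to one.
\item \textbf{(P3) Causality.} No model should be trained on the future of its test points.
\end{itemize}
A counting argument shows that P3 forces $\alpha+\beta\le1$. However, P3 is only a means of preventing a backtest from reporting skill that was unavailable at the time. The statistical question is when a violation of P3 actually has this effect.

For $\beta$-mixing processes, Li bounds the effect by the mixing coefficient at the distance $\delta$ from a test point to the next training point. Any growing embargo then removes the conflict, and the amount of future data plays no role. Li classifies long memory as a case in which causality cannot be bought back.

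This paper settles the question for stationary processes of finite information, with no mixing assumption. In this class causality can always be bought back, and the price is a fixed fraction of the sample. The fraction may be arbitrarily small, but it cannot tend to zero. Table~\ref{tab:verdict} gives the resulting verdicts.

\begin{table}[ht]
\centering
\caption{When the look-ahead bias tends to zero for all learners on every stationary process of finite information. Each condition is necessary and sufficient.}
\label{tab:verdict}
\small
\begin{tabular}{ll}
\toprule
Scheme & Condition as $T\to\infty$\\
\midrule
Walk-forward, last-block hold-out & always\\
Contiguous $k$-fold, no embargo & $k$ bounded\\
Purged $k$-fold, embargo $h$ & $\liminf\,(1/k+h/T)>0$\\
$hv$-block, gap $h$, test block $2v+1$ & $\liminf\,(h+v)/T>0$\\
Combinatorial purged, fixed number of groups & always\\
Shuffled $k$-fold, leave-one-out & never\\
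\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A conservation law and its converse} (Section~\ref{sec:main}). A process has a single budget of information with which to mislead $k$-fold, shared among all dyadic sample sizes. Up to a constant, every division of the budget occurs, and no other evenly weighted scheme with the same sufficiency does better (Theorem~\ref{thm:main}). A version of the law holds without stationarity (Proposition~\ref{prop:drift}).
\item \textbf{A strong law for cross-validation} (Section~\ref{sec:strong}). With long test blocks, the look-ahead error tends to zero almost surely, uniformly over subexponentially many learners. No stability or complexity assumption is made (Theorem~\ref{thm:strong}).
\item \textbf{An exact criterion} (Section~\ref{sec:criterion}). A standard scheme is universally valid if and only if its margins diverge and its ratio of future training data to withheld data stays bounded (Theorem~\ref{thm:criterion}).
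\item \textbf{A statistical impossible trinity} (Section~\ref{sec:impossible}). Sufficiency, coverage and freedom from look-ahead bias are incompatible, even for schemes chosen after inspecting the sample (Theorem~\ref{thm:impossible}).
\end{enumerate}
Sections~\ref{sec:schemes} and~\ref{sec:practice} apply the results. The proofs are in Appendix~\ref{app:proofs}.

\section{Formal framework}\label{sec:framework}

\subsection{Data and validation schemes}

Unless stated otherwise, $(W_t)_{t\in\mathbb Z}$ is a strictly stationary process with values in a standard Borel space $\W$, observed on $[T]=\{1,\dots,T\}$. The $W_t$ are raw observations, from which any lagged features are computed. We write $W_A=(W_s)_{s\in A}$. A \emph{run} of a set of dates is a maximal interval in it. Logarithms are natural.

\begin{definition}[Scheme and coordinates, after \citealp{li2026}]
A scheme $\scheme$ is a finite family of folds $(R_i,E_i)$ with weights $w_i\ge0$ summing to one. The training set $R_i$ and the non-empty test set $E_i$ are disjoint subsets of $[T]$. The sufficiency is $\alpha=\min_i|R_i|/T$. For $t\in E_i$, the future training set and the margin are
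\[
F_i(t)=R_i\cap(t,T],\qquad \delta_i(t)=\min F_i(t)-t\quad(+\infty\text{ if }F_i(t)=\varnothing).
\]
The anti-causal mass is $\Lambda_i=|F_i(\min E_i)|/T$.
\end{definition}

Let $n_i$ be the number of runs of $F_i(\min E_i)$. A \emph{test} is a pair $(i,t)$ with $t\in E_i$, and it has weight $w_i/|E_i|$. We write $w(\cdot)$ for the total weight of the tests satisfying a condition, as in $w(\delta\le D)$. \emph{Contiguous $k$-fold} partitions $[T]$ into $k$ intervals $E_i$ and takes $R_i=[T]\setminus E_i$ and $w_i=|E_i|/T$.

\subsection{Look-ahead bias}

A forecast for date $t$ may use the training data, their dates, and the whole observed history $W_{[1,t)}$. We absorb the algorithm, the fitted model and the loss into one function.

\begin{definition}[Learner and look-ahead bias]\label{def:bias}
A \emph{learner} assigns to each $T$, $R\subseteq[T]$ and $t\notin R$ a measurable function $g_{T,R,t}(W_{[1,t)},W_R;x)\in[-1,1]$, the loss it incurs if $W_t=x$. The reported loss and the conditional risk of test $(i,t)$ are
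\[
\ell_{i,t}=g_{T,R_i,t}(W_{[1,t)},W_{R_i};W_t),\qquad
r_{i,t}=\int g_{T,R_i,t}(W_{[1,t)},W_{R_i};x)\,\Prob(W_t\in dx\mid W_{[1,t)}).
\]
The \emph{look-ahead errors} and the \emph{look-ahead bias} are
\[
\Delta_i=\frac1{|E_i|}\sum_{t\in E_i}(\ell_{i,t}-r_{i,t}),\qquad
\Delta=\sum_iw_i\Delta_i,\qquad
B(\scheme)=\sup_{\text{learners}}|\E\Delta|.
\]
\end{definition}

Thus $r_{i,t}$ is the risk of the same forecast at the odds that prevailed before date $t$. Every causal scheme has $B=0$. In expectation, no learner's reported loss can beat the best real-time forecaster by more than $B$.

For the lower bounds, write $W_t=(X_t,Y_t)$. We call the labels \emph{pure noise} if $Y_t$ is a fair sign independent of $(W_{<t},X_t)$. A forecast $\hat y\in[-1,1]$ with loss $-\hat yY_t$ then has conditional risk zero, so all expected reported skill is look-ahead bias.

\subsection{The information structure of the process}

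Let $I_j=I(W_0;W_{[-j,0)})$ be the mutual information between an observation and the $j$ before it, with $I_0=0$. It increases to $I_\infty=I(W_0;W_{<0})$.

\begin{assumption}[Finite information]\label{ass:info}
$I_\infty<\infty$.
\end{assumption}

Put $d_j=I_j-I_{j-1}\ge0$ and $\tau_j=I_\infty-I_j$. Then $\sum_jd_j=I_\infty$ and $\tau_j\downarrow0$.

The assumption does not require the past to be forgotten. It holds in each of the following cases.
\begin{itemize}
\item $\W$ is finite. Then $I_\infty\le\log|\W|$.
\item $W$ is a non-deterministic Gaussian series. Then $d_j=-\frac12\log(1-\phi_j^2)$, where the $\phi_j$ are the partial autocorrelations, and $e^{2I_\infty}$ is the ratio of the variance to the innovation variance.
\item $W_t=\mu_t+\sigma_t\epsilon_t$ has finite variance, $\E|\log\sigma_0|<\infty$, and $\epsilon_t$ has finite differential entropy $\mathsf h$ and is independent of $(\mu_t,\sigma_t,W_{<t})$. Then $I_\infty\le\frac12\log(2\pi e\operatorname{Var}W_0)-\E\log\sigma_0-\mathsf h$. The mean and the volatility may have arbitrarily long memory.
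\end{itemize}

\begin{remark}[Some assumption is needed]\label{rem:needed}
Let $W_t=\frac12W_{t-1}+\frac12\epsilon_t$ with fair bits $\epsilon_t$ \citep{andrews1984}. The binary expansion of one observation lists all earlier bits. Every scheme therefore has $B\ge w(\delta<\infty)$ on this process.
\end{remark}

\section{The main theorem and its consequences}\label{sec:main}

\begin{theorem}[The conservation law]\label{thm:main}
Parts (a)--(c) hold under Assumption~\ref{ass:info}.
\begin{enumerate}
\item[(a)] (\emph{Ledger.}) For a fold of any scheme, let $\Gamma_i=\sum_{j<T}d_j\min\{n_ij,\ \Lambda_iT\}$. For one learner, and for any $N$ learners indexed by $\nu$,
\[
|\E\Delta_i|\le\sqrt{\frac{2\Gamma_i}{|E_i|}},\qquad
\E\max_{\nu\le N}\Delta_{i,\nu}^2\le\frac{4(\Gamma_i+\log 2N)}{|E_i|}.
\]
\item[(b)] (\emph{$k$-fold.}) Contiguous $k$-fold, with or without deletions from its training sets, satisfies
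\[
B^2\ \le\ \frac{2k}{T}\sum_{j<T}j\,d_j .
\]
For fixed $k$, the right side tends to zero as $T\to\infty$.
\item[(c)] (\emph{Conservation.}) If $B_m$ is the look-ahead bias of contiguous $k_m$-fold at $T=2^m$, then
\[
\sum_m\frac{B_m^2}{k_m}\ \le\ 4I_\infty .
\]
\item[(d)] (\emph{Converse.}) For $m\ge2$, let $4\le k_m\le2^m$ and $b_m\in[0,1]$ satisfy $\sum_mb_m^2/k_m<\infty$. There is a stationary ergodic process with pure-noise labels and
\[
I_\infty\ \le\ \frac12\sum_m\frac{b_m^2}{k_m}
\]
such that, for every $m$, every scheme on $T=2^m$ dates with $\alpha\ge1-1/k_m$ has
\[
B(\scheme)\ \ge\ \frac{b_m}{35}\;w\bigl(T/3<t\le2T/3\bigr).
\]
A single learner attains all these lower bounds.
\end{enumerate}
\end{theorem}

With equal blocks, $1/k=1-\alpha$. The budgeted quantity is therefore the sufficiency gap times the squared bias, summed over doublings of the sample. In (d), a scheme that weights all dates equally has $w(T/3<t\le2T/3)\approx\frac13$. So (c) and (d) describe the same set of bias profiles, up to a universal constant. In this worst-case sense, plain contiguous $k$-fold is optimal, and no embargo or rearrangement of the folds gains more than a constant factor.

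Two facts explain the upper bounds. First, all the tests in a block draw on the same information, namely that shared by the data on the two sides of the block's right end. Second, this information cannot be a large fraction of $T$ at many scales, because of the telescoping identity
\[
\sum_{m\ge1}2^{-m}\,I\bigl(W_{[1,2^{m-1}]};W_{(2^{m-1},2^m]}\bigr)=I_\infty .
\]
In the converse, each observation carries a faint checksum of a long stretch of past labels. A learner that knows almost all of those labels can subtract them, so the checksum becomes informative about the few that were withheld. This is how greater sufficiency increases the bias.

\subsection{Two thresholds for the number of folds}

\begin{corollary}\label{cor:thresholds}
Consider contiguous $k_m$-fold with equal blocks at $T=2^m$, where $k_m\in[4,2^m]$ is a power of two.
\begin{enumerate}
\item[(i)] $B_m\to0$ for every process of finite information if and only if $(k_m)$ is bounded.
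\item[(ii)] $\liminf_mB_m=0$ for every process of finite information if and only if $\sum_m1/k_m=\infty$.
\item[(iii)] If $k_m\le k$ for all $m$, then $B_m>\varepsilon$ for at most $4kI_\infty/\varepsilon^2$ values of $m$.
\end{enumerate}
\end{corollary}

The positive statements follow from (c). For the negative ones, apply (d) with $b_m=1$ on a set of indices over which $\sum1/k_m$ converges, and $b_m=0$ elsewhere. Use an infinite set for (i) and all indices for (ii).

Thus a process can mislead $k\asymp\log T$ folds by a fixed amount at infinitely many doublings, but never at all of them. It can mislead $k\asymp(\log T)^{1+\varepsilon}$ folds at every doubling.

\subsection{The law without stationarity}

\begin{proposition}\label{prop:drift}
Let $W_1,\dots,W_{2^n}$ have an arbitrary joint law on a finite alphabet, and let $k=2^j$ with $1\le j\le n$. For $j\le m\le n$, cut the series into consecutive windows of length $2^m$ and treat each window as a sample. Let $\overline{B_m^2}$ be the average over these windows of the squared look-ahead bias of contiguous $k$-fold with equal blocks. Then
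\[
\sum_{m=j}^n\overline{B_m^2}\ \le\ 2k\,(\log_2k)\,\log|\W| .
\]
\end{proposition}

Here the conditional risk uses the history within the window. The joint law may include random regimes and breaks of any kind. These can bias $k$-fold badly at a given scale, but the number of such scales is bounded independently of the length of the series.

\section{Statistical consequences}\label{sec:statistical}

\subsection{A strong law for cross-validation}\label{sec:strong}

\begin{theorem}[Strong law]\label{thm:strong}
Let Assumption~\ref{ass:info} hold, and fix $c>0$.
\begin{enumerate}
\item[(a)] For each $T$, take $e^{o(T)}$ learners and a scheme with $e^{o(T)}$ folds such that $\min_i|E_i|\ge cT$ and $\max_in_i=o(T)$. Then $\max_{i,\nu}|\Delta_{i,\nu}|\to0$ almost surely.
\item[(b)] Suppose also that the process is ergodic. Fix $H\ge0$ and form the examples $\bar W_t=W_{[t-H,t]}$ for $H<t\le T$. Partition their dates into intervals $E_i$ of length at least $cT$. For each of $e^{o(T)}$ measurable algorithms $\nu$, let $f_{i,\nu}$ be the model it fits to the examples dated outside $E_i$. Then, for any measurable loss $|\ell|\le1$,
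\[
\max_{i,\nu}\ \Bigl|\frac1{|E_i|}\sum_{t\in E_i}\ell(f_{i,\nu},\bar W_t)-\int\ell(f_{i,\nu},v)\,\Prob(\bar W_0\in dv)\Bigr|\ \longrightarrow\ 0\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

Part (b) is ordinary supervised learning, with $H$ covering both the feature lags and the label horizon. It says that the $k$-fold score is consistent for the risk of the fitted models on fresh data, as it is for independent observations. No purging is needed, even when the labels overlap.

\subsection{Which schemes are valid}\label{sec:criterion}

Let $u_i(t)=\sup|\E(\ell_{i,t}-r_{i,t})|$, the supremum being over learners, and let $\bar\tau_\delta=\frac1\delta\sum_{j=0}^{\delta-1}\tau_j$. Under Assumption~\ref{ass:info}, $\bar\tau_\delta\downarrow0$.

\begin{proposition}[Amount over distance]\label{prop:rate}
Under Assumption~\ref{ass:info}, if $F=F_i(t)$ is a non-empty interval and $\delta=\delta_i(t)$, then
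\[
u_i(t)^2\ \le\ 2\tau_{t-1}+2\Bigl(1+\frac{|F|}{\delta}\Bigr)\bar\tau_\delta .
\]
\end{proposition}

The mixing bound of \citet{li2026} involves $\delta$ alone. The next theorem shows that without mixing the ratio $|F|/\delta$ cannot be dropped. For a general fold its role is played by the \emph{look-ahead ratio}
\[
\kappa_i(t)=\max_{t\le s\le T}\frac{|[t,s]\cap R_i|}{|[t,s]\setminus R_i|},
\]
which equals $|F|/\delta$ when $F$ is an interval.

\begin{definition}
A sequence of schemes $(\scheme_T)$ is \emph{universally valid} if $B(\scheme_T)\to0$ for every stationary process of finite information. A fold is \emph{standard} if it is of one of two types.
\begin{enumerate}
\item[(I)] For every $t\in E_i$, the set $F_i(t)$ is an interval or is empty.
\item[(II)] Within $[\min E_i,T]$, the dates withheld from training are exactly those obtained by extending each run of $E_i$, on each side, by some amount no greater than its own length.
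\end{enumerate}
\end{definition}

Type I covers a single test block with any embargo. Type II covers any test set whose complement is used for training, as well as multiple blocks with moderate purging.

\begin{theorem}[Criterion for universal validity]\label{thm:criterion}
Suppose the tests do not concentrate at the start of the sample: $\lim_{\eta\downarrow0}\limsup_Tw(t\le\eta T)=0$. If all folds are standard, then $(\scheme_T)$ is universally valid if and only if
\[
\text{\rm(C1)}\ \ \lim_{T\to\infty}w(\delta\le D)=0\ \text{ for every }D,
\qquad
\text{\rm(C2)}\ \ \lim_{K\to\infty}\limsup_{T\to\infty}w(\kappa>K)=0 .
\]
Both conditions remain necessary for non-standard folds, and even if validity is required only on alphabets of at most eight letters.
\end{theorem}

For example, test every date with a margin of $\sqrt T$. Training on the next $\sqrt T$ observations beyond the margin is universally valid. Training on the next $\sqrt T\log T$ is not.

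\subsection{An impossibility theorem for data-driven schemes}\label{sec:impossible}

By Theorem~\ref{thm:main}(b), each process of finite information tolerates some sequence $k_T\to\infty$. One might hope to find such a sequence from the data, for instance by estimating the memory and setting the embargo accordingly. This cannot be done. A \emph{rule} is any map that assigns a scheme to each finite sample.

\begin{theorem}[The statistical trinity]\label{thm:impossible}
Let $\W=\{\pm1\}^3$, and consider a rule with the following two properties.
\begin{enumerate}
\item[(i)] (\emph{Sufficiency.}) $\alpha\to1$ in probability on every stationary process with a finite range of dependence.
\item[(ii)] (\emph{Coverage.}) For some constant $C$, no date ever receives total test weight above $C/T$.
\end{enumerate}
Then there are a stationary ergodic process on $\W$ with pure-noise labels, and a learner, whose reported accuracy tends to $1$ in probability along a sequence of sample sizes.
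\end{theorem}

Every real-time forecast of these labels has accuracy $\frac12$. Any two of sufficiency, coverage and universal validity are compatible. Fixed $k$-fold gives up only the first, a short last-block hold-out only the second, and leave-one-out only the third.

\section{The standard schemes, tuning, and a long-memory example}\label{sec:schemes}

\subsection{The standard schemes}

Purged $k$-fold with equal blocks has folds of type I. If $1/k+h/T$ stays bounded away from zero, then the margins are of order $T$ outside a set of tests of arbitrarily small weight, so (C1) and (C2) hold. If it tends to zero along a subsequence, then $\kappa\to\infty$ on the first half of the sample, so (C2) fails. The same argument applies to $hv$-block. Combinatorial purged cross-validation with a fixed number of equal groups is covered by Theorem~\ref{thm:main}(a). Shuffled $k$-fold and leave-one-out violate (C1). This proves Table~\ref{tab:verdict}.

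\subsection{Tuning and recursive features}\label{sec:tuning}

In Theorem~\ref{thm:main}(a), the costs of leakage and of selection add: choosing among $N$ configurations contributes $\log 2N$ next to $\Gamma_i$. By Theorem~\ref{thm:strong}(b), the configuration with the best $k$-fold score has asymptotically the best fold-averaged risk whenever $\log N=o(T)$.

The same bound covers side information. An exponential moving average that is run through a test block carries test data into later training examples. If the state passed out of the block takes at most $N$ values, treat each value as a learner and apply the bound on the maximum. At unlimited precision the state can reveal the whole block, as in Remark~\ref{rem:needed}.

\subsection{A long-memory example}

Gaussian fractionally integrated noise with parameter $\vartheta\in(0,\frac12)$ is not even strongly mixing, by the criterion of \citet{helson1967}. Its partial autocorrelations are $\phi_j=\vartheta/(j-\vartheta)$ \citep{hosking1981}. Hence $d_j=\vartheta^2/(2j^2)+O(j^{-3})$, and Theorem~\ref{thm:main}(b) gives
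\[
B\ \le\ \sqrt{\frac{k\,(\vartheta^2\log T+O(1))}{T}} .
\]
So, with no embargo, the bias of every learner is at most of order $\sqrt{\log T}$ times the sampling scale $\sqrt{k/T}$ of one fold.

\section{Practical guidance}\label{sec:practice}

\begin{enumerate}
\item \textbf{If the memory is unknown, use a few long blocks.} Their consistency does not depend on knowing a mixing time.
\item \textbf{With many folds, scale the embargo to the future training window.} Shortening that window controls $\kappa$ as effectively as lengthening the embargo.
\item \textbf{Treat a short embargo with many folds as a modelling assumption.} By Theorem~\ref{thm:impossible}, no estimate of memory justifies it in general.
\item \textbf{Restart recursive features after each test block}, or account for the state they carry as in Section~\ref{sec:tuning}.
\end{enumerate}

\section{Related work}\label{sec:related}

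\paragraph{Validation under dependence.} The closest work is \citet{li2026}, which supplies the question and the coordinates $\alpha,\Lambda,\delta$. That paper also bounds the bias at one test point by the information between the past and the entire future beyond the margin, a quantity that need not decay here. Its bounds for non-mixing processes restrict the algorithm. The schemes in Table~\ref{tab:verdict} come from \citet{burman1994}, \citet{racine2000} and \citet{lopezdeprado2018}. The first of these proposed a gap equal to a fixed fraction of the sample, and Theorem~\ref{thm:criterion} shows that this is exactly what universal validity requires of their scheme. Earlier guarantees for $k$-fold concern autoregressions with uncorrelated errors \citep{bergmeir2018}, or smooth estimators under mixing \citep{lunde2017}. \citet{barber2025} and \citet{jiang2026} study the different problem of predictive coverage under dependence. Conditional risk as a target follows \citet{dawid1984} and \citet{kuznetsov2015}.

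\paragraph{Information-theoretic tools.} Bounding bias by a change of measure is the method of \citet{russo2016} and \citet{xu2017}. The sublinear growth of past--future information is classical \citep{bialek2001,crutchfield2003}, and \citet{sharan2018} use this information to bound the loss of short-memory predictors. Telescoping entropy over scales is the idea behind the entropy decrement argument of \citet{tao2016}. The proof of Theorem~\ref{thm:strong} adapts the Markov approximations of \citet{barron1985} and \citet{algoet1988}.

\paragraph{Bilateral determinism.} \citet{ornstein1975} showed that every ergodic finite-state process is isomorphic to one that is determined by its remote past and remote future together. \citet{vanenter2010} relate this to the erasure entropy of \citet{verdu2008}. These results already show that no gap is safe against infinite training windows. Theorems~\ref{thm:main} and~\ref{thm:criterion} determine how long a finite window must be for this to happen, and at how many scales it can happen. The proof of Theorem~\ref{thm:impossible} combines random binning \citep{slepian1973} with a construction in stages, in the tradition of \citet{shields1993}.

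\section{Conclusion}\label{sec:conclusion}

On every stationary process of finite information, contiguous $k$-fold with fixed $k$ is asymptotically free of look-ahead bias. Its bias obeys a conservation law that no evenly weighted scheme improves by more than a constant. Under full coverage, universal validity is possible at every training fraction below one, and impossible when the fraction tends to one.

The results have three limits. The lower bounds use learners tailored to the process, so a particular algorithm may tolerate many more folds. The target is the risk of the fold models, and passing to a model refitted on all the data still requires an assumption on the learning curve. Finally, (C1) and (C2) are shown to be sufficient only for standard folds.

\appendix

\section{Proofs}\label{app:proofs}

We use the chain rule for mutual information and its continuity along increasing $\sigma$-fields \citep{gray2011}. We also use three standard inequalities \citep{boucheron2013}:
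\begin{itemize}
\item Pinsker's inequality, $\|P-Q\|_{\mathrm{TV}}\le\sqrt{\KL(P\|Q)/2}$;
\item the variational inequality, $\E_P\psi\le\KL(P\|Q)+\log\E_Qe^\psi$;
\item Hoeffding's lemma, $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2/2}$ for $|\xi|\le1$.
\end{itemize}

The expectation of $r_{i,t}$ is the expected loss under the law that makes $W_t$ and $W_{F_i(t)}$ conditionally independent given $W_{[1,t)}$. Pinsker's inequality therefore gives, for any process,
\begin{equation}\label{eq:pinsker}
u_i(t)^2\le2\,I\bigl(W_t;W_{F_i(t)}\mid W_{[1,t)}\bigr).
\end{equation}
Also $u_i(t)\le2$, and $B$ is at most the weighted average of the $u_i(t)$.

\subsection{A decoupling lemma}

Let $\pi$ be the law of $W_0$. Under Assumption~\ref{ass:info}, for $0\le j\le\infty$, the law of an observation given the $j$ before it has a jointly measurable density $p_j$ with respect to $\pi$, with $p_0=1$. Choose versions that are probability densities for every history. The variable $\iota_j(s)=\log p_j(W_s\mid W_{[s-j,s)})$ is integrable with mean $I_j$. The law $P$ of the sample has density $p=\prod_{s\le T}p_{s-1}(x_s\mid x_{[1,s)})$.

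\begin{lemma}\label{lem:decouple}
Let $E,G\subseteq[T]$ be disjoint. For $s\in G$, let $a(s)$ be the number of dates before $s$ in its run of $G$, and choose an integer $0\le c(s)\le a(s)$. Let $Q$ have density
\[
\tilde p=\prod_{s\notin G}p_{s-1}(x_s\mid x_{[1,s)})\ \prod_{s\in G}p_{c(s)}(x_s\mid x_{[s-c(s),s)}).
\]
For $t\in E$, let $g_t(W_{[1,t)},W_G;x)\in[-1,1]$ be measurable. Define $\ell_t$ and $r_t$ from $g_t$ as in Definition~\ref{def:bias}, using the kernel $p_{t-1}$, and put $S=\sum_{t\in E}(\ell_t-r_t)$. Then, for all real $\lambda$,
\[
\E_Qe^{\lambda S}\le e^{\lambda^2|E|/2},\qquad
\KL(P\|Q)=\sum_{s\in G}(I_{s-1}-I_{c(s)}),\qquad
|\E_PS|\le\sqrt{2|E|\,\KL(P\|Q)} .
\]
\end{lemma}

\begin{proof}
The factors of $\tilde p$ indexed by $G$ involve only coordinates in $G$. Fix $t\in E$ and integrate out the coordinates $s>t$ with $s\notin G$, latest first. Each integration removes its own factor. The only remaining factor that contains $x_t$ is $p_{t-1}(x_t\mid x_{[1,t)})$. So this is the $Q$-density of $W_t$ given $(W_{[1,t)},W_G)$.

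Under $Q$, the terms $\ell_t-r_t$ are therefore martingale differences for the filtration $\sigma(W_{[1,t]},W_G)$. Hoeffding's lemma, applied conditionally, gives the first claim. The second follows from $\log(p/\tilde p)=\sum_{s\in G}(\iota_{s-1}(s)-\iota_{c(s)}(s))$. The variational inequality gives $\lambda\E_PS\le\KL(P\|Q)+\lambda^2|E|/2$, and optimizing over $\lambda$ gives the third.
\end{proof}

\subsection{Theorem \ref{thm:main}(a)--(c)}

\emph{(a)} Apply Lemma~\ref{lem:decouple} with $E=E_i$, $G=F_i(\min E_i)$ and $c=a$. For each $t\in E_i$, the training data are a function of $(W_{[1,t)},W_G)$. Each run of $G$ contains at most $j$ dates with $a(s)<j$. Hence
\[
\KL(P\|Q)=\sum_{s\in G}\ \sum_{a(s)<j<s}d_j\ \le\ \sum_{j<T}d_j\min\{n_ij,|G|\}=\Gamma_i ,
\]
which proves the first bound.

For the second, put $\lambda=\zeta/\sqrt{2|E|}$ in the exponential bound and average over a standard normal $\zeta$. This gives $\E_Q\exp(S^2/4|E|)\le\E e^{\zeta^2/4}=\sqrt2$. The law $Q$ is the same for all learners, so $\E_Q\exp(\max_\nu S_\nu^2/4|E|)\le2N$. Now apply the variational inequality.

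\emph{(b)} Put $\Gamma=\sum_{j<T}jd_j$. Use the lemma with $G=(\max E_i,T]$, which has at most one run and contains all future training dates. As in (a), $|\E\Delta_i|\le\sqrt{2\Gamma/|E_i|}$. By Cauchy--Schwarz,
\[
B\le\frac{\sqrt{2\Gamma}}T\sum_i\sqrt{|E_i|}\le\sqrt{2k\Gamma/T}.
\]
Since $\sum_jd_j<\infty$, dominated convergence gives $\Gamma/T\to0$.

\emph{(c)} By (b), $\sum_mB_m^2/k_m\le2\sum_jjd_j\sum_{m:\,2^m>j}2^{-m}\le4\sum_jd_j$. \qed

\subsection{Theorem \ref{thm:main}(d)}

\emph{The process.} For $m\ge2$ put
\[
L_m=\lfloor2^m/3\rfloor,\qquad\lambda_m=\sqrt{k_m/2^m}\le1,\qquad\rho_m=b_m/\sqrt{k_m}\le1 .
\]
Let $Y_s$ and $A^m_{s,j}$, for $s\in\mathbb Z$ and $1\le j\le L_m$, be independent fair signs. Set
\[
\Phi^m_s=\lambda_m\sum_{j=1}^{L_m}A^m_{s,j}Y_{s-j}.
\]
Given all these signs, draw the variables $Z^m_s\in\{1,\ii,-1,-\ii\}$ independently, with probabilities
\[
\Prob(Z^m_s=z\mid Y,A)=\tfrac14\bigl(1+\rho_m\operatorname{Re}(\bar ze^{\ii\Phi^m_s})\bigr).
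\]
This law has mean $\frac12\rho_me^{\ii\Phi^m_s}$. Its $\chi^2$-divergence from the uniform law is $\rho_m^2/2$, which also bounds its Kullback--Leibler divergence.

Let $X_s=(A^m_{s,\cdot},Z^m_s)_{m\ge2}$ and $W_s=(X_s,Y_s)$. The process is a shift-equivariant function of an i.i.d.\ sequence, so it is stationary and ergodic. Its labels are pure noise. The information $I_\infty$ is at most the expected divergence of the law of $W_0$ given its past from any fixed law. Taking the uniform product law gives $I_\infty\le\sum_m\rho_m^2/2$, as required.

\emph{The learner.} Fix $m$ with $b_m>0$, put $T=2^m$, and drop the index $m$. Consider a training set with $|[T]\setminus R|\le T/k$ and a test date $t\in(T/3,2T/3]$. In all other cases the learner forecasts $0$.

Let $G=R\cap(t,t+L]$ and $n=|G|$. Since $t+L\le T$ and $t$ is itself withheld,
\[
T\ \ge\ n\ \ge\ L+1-T/k\ \ge\ T/12 .
\]
For $s\in G$, the window $[s-L,s)$ lies in $[T]$ and contains $t$. The learner sees every label in it except those dated in $\Hid_s=[t,s)\setminus R$. It can therefore compute
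\[
\Psi_s=\Phi_s-\lambda\sum_{v\in\Hid_s}A_{s,s-v}Y_v
\qquad\text{and}\qquad
D_s=A_{s,s-t}\operatorname{Im}\bigl(Z_se^{-\ii\Psi_s}\bigr)\in[-1,1].
\]
Given $Y$, the $D_s$ are independent. Averaging first over $Z_s$ and then over $A_{s,\cdot}$ gives
\[
\E[D_s\mid Y]=\mu_sY_t,\qquad\mu_s=\tfrac12\rho\,\sin\lambda\,(\cos\lambda)^{|\Hid_s|-1}.
\]
We have $|\Hid_s|\le\lambda^{-2}$ and $\cos\lambda\ge1-\lambda^2/2$, so the last factor is at least $\frac12$. Also $\sin\lambda\ge\frac56\lambda$. Hence
\[
\mu_s\ \ge\ \mu:=\frac{\rho\lambda}5=\frac b{5\sqrt T}.
\]

With $\theta=n^{-1/2}$, the learner forecasts
\[
\hat y=\operatorname{Im}\prod_{s\in G}\Bigl(\cos\theta+\ii\,\frac\mu{\mu_s}D_s\sin\theta\Bigr)\in[-1,1].
\]
By conditional independence, $\E[\hat yY_t]=\operatorname{Im}(\cos\theta+\ii\mu\sin\theta)^n$. This power has modulus at least $\cos^n\theta\ge\frac12$. Its argument is $n\arctan(\mu\tan\theta)$. By concavity of $\arctan$ and the bound $\tan\theta\le2\theta$, the argument lies in $[\mu\sqrt n,\,2\mu\sqrt n]$. Since $\mu\sqrt n\le\frac15$,
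\[
\E[\hat yY_t]\ \ge\ \tfrac12\sin(\mu\sqrt n)\ \ge\ \frac{0.99\,b}{10\sqrt{12}}\ \ge\ \frac b{35}.
\]
The loss $-\hat yY_t$ has conditional risk zero. Summing over the tests completes the proof. \qed

\subsection{Proposition \ref{prop:drift}}

Fix a window of length $T=2^m$ and relabel its dates as $[T]$. Let $\Theta$ be the sum of the entropies of its $k$ blocks minus the entropy of the window. For a block $E_i$ ending at date $b$, the chain rule and the subadditivity of entropy give
\[
\sum_{t\in E_i}I\bigl(W_t;W_{(b,T]}\mid W_{[1,t)}\bigr)\le I\bigl(W_{[1,b]};W_{(b,T]}\bigr)\le\Theta .
\]
By \eqref{eq:pinsker} and Jensen's inequality, $B^2\le2k\Theta/T$.

Let $h_m\in[0,\log|\W|]$ be the average entropy per symbol of the windows of length $2^m$. The average of $\Theta/T$ over these windows is $h_{m-j}-h_m$. The sum of these differences over $j\le m\le n$ telescopes to at most $j\log|\W|$. \qed

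\subsection{Theorem \ref{thm:strong}}

\emph{(a)} Fix an integer $J\ge1$ and rationals $\lambda\ne0$, $\varepsilon>0$ and $A>0$. For each fold, apply Lemma~\ref{lem:decouple} with $G=F_i(\min E_i)$, taking $c(s)=J$ if $a(s)\ge J$ and $c(s)=0$ otherwise. Consider
\[
\xi_1=\lambda S-\tfrac12\lambda^2|E_i|-\log(p/\tilde p),\qquad
\xi_2=\sum_{s\in G}\bigl(\iota_{s-1}(s)-\iota_\infty(s)\bigr).
\]
The lemma gives $\E e^{\xi_1}\le1$. Also $\E e^{\xi_2}\le1$, because each factor $p_{s-1}/p_\infty$ has mean at most one given $W_{<s}$. By Markov's inequality, a union bound and the Borel--Cantelli lemma, almost surely $\xi_1,\xi_2\le\varepsilon T$ for all large $T$, all folds and all learners.

At most $Jn_i$ dates of $G$ have $a(s)<J$. Therefore
\[
\log(p/\tilde p)\ \le\ \xi_2+\sum_{s=1}^T|\iota_\infty(s)-\iota_J(s)|+AJn_i+\sum_{s=1}^T|\iota_\infty(s)|\,\one\{|\iota_\infty(s)|>A\}.
\]
Let $\mathcal I$ be the invariant $\sigma$-field. Birkhoff's theorem gives, almost surely,
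\begin{equation}\label{eq:limsup}
\limsup_T\max_{i,\nu}\frac{\lambda S-\lambda^2|E_i|/2}T
\le2\varepsilon+\E\bigl[\,|\iota_\infty-\iota_J|+|\iota_\infty|\one\{|\iota_\infty|>A\}\bigm|\mathcal I\,\bigr].
\end{equation}
For two densities $f$ and $f'$, we have $\int f\,(\log(f'/f))_+\le\int(f'-f)_+$, which is their total variation distance. Pinsker's and Jensen's inequalities then give $\E|\iota_\infty-\iota_J|\le\tau_J+\sqrt{2\tau_J}$.

So the right side of \eqref{eq:limsup} is non-negative, and its mean tends to zero as $J,A\to\infty$ and $\varepsilon\to0$. The left side does not depend on $J$, $A$ or $\varepsilon$, so it is almost surely at most zero. Using both signs of $\lambda$ and $|E_i|\ge cT$, we obtain $\limsup_T\max_{i,\nu}|\Delta_{i,\nu}|\le|\lambda|/2$. Let $\lambda\to0$.

\emph{(b)} Let $\bar\pi$ be the law of $\bar W_0$. Since $I(\bar W_0;W_{<-H})=\sum_{j=0}^H\tau_j<\infty$, the law of $\bar W_0$ given the $j$ observations before it has a density $\varphi^{(j)}$ with respect to $\bar\pi$, for every $j\le\infty$. Write $\varphi^{(j)}_t$ for its shift to date $t$, and put $\varphi_t=\varphi_t^{(t-H-1)}$. This is the density of $\bar W_t$ given $W_{[1,t-H)}$.

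Let $E_i=(a,b]$ and $G=(b-H,T]$. The model $f=f_{i,\nu}$ is a function of $(W_{[1,a]},W_G)$. Define
\[
S=\sum_{a+H<t\le b-H}\Bigl(\ell(f,\bar W_t)-\int\ell(f,v)\varphi_t(v)\,\bar\pi(dv)\Bigr).
\]
Under any law $Q$ from Lemma~\ref{lem:decouple} with this $G$, the segment $W_{[1,b-H]}$ has its true law and is independent of $W_G$. The summands are thus $Q$-martingale differences along each residue class modulo $H+1$. Hoeffding's lemma and H\"older's inequality give $\E_Qe^{\lambda S}\le e^{\lambda^2(H+1)|E_i|/2}$. The argument of (a), with this constant, shows that $\max_{i,\nu}|S|/T\to0$ almost surely.

The $2H$ omitted dates are negligible. It remains to prove that, almost surely,
\begin{equation}\label{eq:average}
\Bigl\|\sum_{H<t\le n}(\varphi_t-1)\Bigr\|_{L^1(\bar\pi)}=o(n).
\end{equation}
Indeed, the corresponding sum over any subinterval of $(H,T]$ then has norm $o(T)$, uniformly in the subinterval. The model $f$ is constant on each block, so $\varphi_t$ can be replaced by $1$ in $S$ at a cost of $o(T)$.

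Birkhoff's theorem and L\'evy's upward martingale theorem hold almost surely in norm for integrable variables in a separable Banach space. Both follow from their scalar versions by approximation with simple functions. Apply them to $\varphi^{(\infty)}\in L^1(\bar\pi)$, whose mean is the constant $1$. By ergodicity, the first gives \eqref{eq:average} with $\varphi_t^{(\infty)}$ in place of $\varphi_t$. The second shows that $\chi_J=\sup_{j\ge J}\|\varphi^{(j)}-\varphi^{(\infty)}\|\le2$ tends to zero almost surely. By the scalar ergodic theorem, the upper limit of the averages of $\|\varphi_t-\varphi_t^{(\infty)}\|$ is at most $\E\chi_J$ for every $J$, and hence is zero. This proves \eqref{eq:average}. \qed

\subsection{Proposition \ref{prop:rate} and sufficiency in Theorem \ref{thm:criterion}}

\emph{Proposition~\ref{prop:rate}.} By the chain rule,
\[
I\bigl(W_t;W_F\mid W_{[1,t)}\bigr)\le I\bigl(W_t;W_F,W_{\le0}\mid W_{[1,t)}\bigr)=\tau_{t-1}+\gamma,
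\qquad\gamma:=I(W_t;W_F\mid W_{<t}).
\]
Let $G=[\delta,2\delta+|F|)$. For $0\le j<\delta$, the shift taking $t$ to $j$ takes $F$ into $G$. So $\gamma\le I(W_j;W_G\mid W_{<j})$ by stationarity. Summing over $j$,
\[
\delta\gamma\ \le\ I\bigl(W_{[0,\delta)};W_G\mid W_{<0}\bigr)\ \le\ I(W_{<\delta};W_G)=\sum_{j=0}^{|G|-1}\tau_j\ \le\ (\delta+|F|)\,\bar\tau_\delta ,
\]
where the last step uses that $\tau_j$ is non-increasing. Now apply \eqref{eq:pinsker}. \qed

\emph{Sufficiency, type I.} A test with $F_i(t)=\varnothing$ has $u_i(t)=0$. Any other test with $t>\eta T$, $\delta>D$ and $\kappa\le K$ has $u_i(t)^2\le2\tau_{\lfloor\eta T\rfloor}+2(1+K)\bar\tau_D$. The remaining tests contribute at most $2w(t\le\eta T)+2w(\delta\le D)+2w(\kappa>K)$ to $B$. Let $T\to\infty$, then $D\to\infty$, and finally $K\to\infty$ and $\eta\to0$.

\emph{Sufficiency, type II.} Fix $K$, $D$ and $J$. Let $E=\{t\in E_i:\kappa_i(t)\le K\}$ and suppose it is non-empty. Put $t_0=\min E$ and $G=F_i(t_0)$. Then
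\[
|G|\le K\,|[t_0,T]\setminus R_i|\le3K|E_i| .
\]
Each run of $G$ starts immediately after the extension of some run of $E_i$, and different runs of $G$ correspond to different runs of $E_i$. If such a run of $E_i$ has length $v$, its tests have margin at most $2v$. At most $2|E_i|/D$ runs of $E_i$ are longer than $D/2$. So $G$ has at most $(\psi_i+2/D)|E_i|$ runs, where $\psi_i$ is the fraction of tests in fold $i$ with margin at most $D$.

Lemma~\ref{lem:decouple} with $c=a$ gives
\[
\KL(P\|Q)\le\sum_{s\in G}\tau_{a(s)}\le|E_i|\bigl(3K\tau_J+JI_\infty(\psi_i+2/D)\bigr).
\]
The functions $g_t$ in the lemma, and their signs, can be chosen separately for each $t$. Hence $\sum_{t\in E}u_i(t)\le\sqrt{2|E_i|\,\KL(P\|Q)}$. By Jensen's inequality, the folds of type II contribute at most
\[
2w(\kappa>K)+\sqrt{6K\tau_J+2JI_\infty\bigl(w(\delta\le D)+2/D\bigr)}
\]
to $B$. Let $T$, $D$, $J$ and $K$ tend to infinity, in that order. \qed

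\subsection{Theorem \ref{thm:impossible} and necessity in Theorem \ref{thm:criterion}}

If (C1) fails, then $\limsup_Tw(\delta=D)>0$ for some $D$. Take $W_t=(Y_{t-D},Y_t)$ with independent fair signs $Y_t$. The labels are pure noise, and the learner can read $Y_t$ whenever $t+D\in R_i$. So $B\not\to0$.

The necessity of (C2) and Theorem~\ref{thm:impossible} share one construction.

\medskip\noindent\emph{Step 1: the process.} Let $Y_s,V_s,U_s$, for $s\in\mathbb Z$, be independent fair signs. Say that date $s$ has \emph{level} $j\ge0$ if $V_{s-j}=-1$ and $V_v=1$ for $s-j<v\le s$. This has probability $2^{-j-1}$. The intervals $[s-j,s]$ belonging to different dates of level $j$ are disjoint.

Lengths $L_1<L_2<\cdots$ will be chosen in Step 3. Let $f_j:\{\pm1\}^{L_j}\to\{\pm1\}$ be independent, uniformly random functions. Put
\[
Z_s=\begin{cases}f_j(Y_{[s-L_j,s)})&\text{if $s$ has level }j\ge1,\\ U_s&\text{if $s$ has level }0,\end{cases}
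\qquad X_s=(V_s,Z_s),\qquad W_s=(X_s,Y_s).
\]
For each fixed $f=(f_j)$, the process is stationary and ergodic, and its labels are pure noise.

Let $\mathbf P$ be its law averaged over $f$. Define $\mathbf P_m$ in the same way, but with $Z_s=U_s$ also at all levels $j\ge m$. Then $\mathbf P_m$ depends only on $L_1,\dots,L_{m-1}$, and it is a finite mixture of stationary processes with finite dependence range.

For $s\ne s'$, the products $Y_{s-j}Y_{s'-j}$, $j\ge1$, are independent fair signs. Two label windows of length $L$ at different positions therefore have Hamming distance distributed as $\mathrm{Bin}(L,\frac12)$. Condition on $Y$ and $V$. If, for every $j\ge m$, the $T$ windows $Y_{[s-L_j,s)}$ with $s\in[T]$ are distinct, then the $Z_s$ at levels $j\ge m$ are independent fair signs under both laws. Hence, on samples of length $T$,
\begin{equation}\label{eq:tv}
\|\mathbf P-\mathbf P_m\|_{\mathrm{TV}}\le\sum_{j\ge m}T^22^{-L_j}\le2T^22^{-L_m}.
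\end{equation}

The learner knows $f$. It forecasts $y$ if every sample of positive probability that agrees with $(W_{[1,t)},W_R)$ has $Y_t=y$. Otherwise it abstains and forecasts $0$. It is never wrong. Its \emph{score} is the weight of the tests at which it does not abstain.

\medskip\noindent\emph{Step 2: decoding.} Fix $m$ and $T$, and write $L=L_m$, where $L\ge m$. Call a test at date $t>L$ with training set $R$ \emph{exposed} if some interval $[t,t']\subseteq[t,t+L]\cap[T]$ has the following two properties:
\begin{itemize}
\item the withheld set $\Hid=[t,t']\setminus R$ has size $q\le L/10$;
\item the interval contains at least $2q+m$ dates of level $m$.
\end{itemize}
Exposure is a function of the sample. Call a date $s\in[t,t']$ of level $m$ \emph{usable} if $[s-m,s]$ misses $\Hid$. By disjointness, at least $q+m$ dates are usable. For each of them the learner sees both the level and $Z_s$.

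Condition on $Y$, $V$, $U$, the functions $f_j$ with $j\ne m$, and the values of $f_m$ on the true windows $\omega_s=Y_{[s-L,s)}$, $s\in[T]$. This fixes the sample, and hence the scheme, even if the scheme is chosen by a rule. The other values of $f_m$ remain independent fair signs. By Hoeffding's inequality, the true windows have pairwise distances above $L/4$, except with probability at most $T^2e^{-L/8}$. Suppose that they do.

For an exposed test, a \emph{rival} is an assignment of labels on $\Hid$ that flips $Y_t$, with all labels outside $\Hid$ unchanged. There are at most $2^q$ rivals. At a usable date $s$, the window covers $t$, so the rival's window $\omega_s'$ differs from $\omega_s$ in at least one and at most $L/10$ places. These windows are therefore distinct from one another and from all true windows. The rival satisfies $f_m(\omega'_s)=Z_s$ at every usable date with probability at most $2^{-q-m}$.

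So with probability at least $1-2^{-m}$, no rival passes. All labels in these windows outside $\Hid$ are visible, so the learner then determines $Y_t$. Combining this with \eqref{eq:tv},
\begin{equation}\label{eq:score}
\E[\text{score}]\ \ge\ \E_{\mathbf P_m}[w(\text{exposed})]-2^{-m}-3T^2e^{-L_m/8},
\end{equation}
where the left side is averaged over $f$.

\medskip\noindent\emph{Step 3: the scales.} We choose $T_m$ and $L_m$ inductively. In each case below, $L_m$ is proportional to $T_m$ at the given stage, and $T_m$ can be taken arbitrarily large. We may therefore also require $T_m>T_{m-1}$, $L_m>\max\{L_{m-1},m\}$ and $3T_m^2e^{-L_m/8}\le1/m$.

\emph{For Theorem~\ref{thm:impossible}}, take $L=\lfloor T/m\rfloor$. Under $\mathbf P_m$, property (i) gives $\alpha\to1$ in probability. By the ergodic theorem, with probability tending to one, every subinterval of $[T]$ of length $L$ contains at least $2^{-m-2}L$ dates of level $m$. Hence, with probability tending to one, all tests with $L<t\le T-L$ are exposed, using $t'=t+L$. By (ii), their weight is at least $1-2C/m$. Choose $T_m$ so that $\E_{\mathbf P_m}[w(\text{exposed})]\ge1-(2C+1)/m$, and put $c=1$.

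\emph{If (C2) fails}, there are $c,\eta\in(0,1)$ such that, for every $K$, we have $w(t>\eta T,\ \kappa>K)\ge c$ for infinitely many $T$. Take $L=\lfloor\eta T\rfloor$. For such a test, let $s$ attain the maximum defining $\kappa$, and put $t'=\min\{s,t+L\}$. Then $1\le q\le T/K$. The length $n=t'-t+1$ is at least $\eta Kq$, because $n>Kq$ if $t'=s$, and $n>\eta T$ otherwise.

For large $K$ and $T$, this gives $q\le L/10$ and $2q+m\le2^{-m-2}n$. The interval is deterministic and $n\ge\eta K$. So, for large $K$, it contains at least $2^{-m-2}n$ dates of level $m$ with probability at least $1-1/m$. Choose $K$, and then $T_m$, so that $\E_{\mathbf P_m}[w(\text{exposed})]\ge c(1-1/m)$.

\medskip\noindent\emph{Step 4: fixing the process.} Let $\sigma_m(f)\in[0,1]$ be the expected score at $T_m$ given $f$. By \eqref{eq:score} and the reverse Fatou lemma, $\E\limsup_m\sigma_m(f)\ge c$. Fix an $f$ with $\limsup_m\sigma_m(f)\ge c$.

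If (C2) fails, the loss $-\hat yY_t$ gives $B(\scheme_{T_m})\ge\sigma_m(f)$, so $B\not\to0$. In Theorem~\ref{thm:impossible}, $c=1$, so the score tends to one in probability along a subsequence. Replacing each abstention by a fixed guess gives a reported accuracy at least as large as the score. \qed

\end{document}
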